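\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{The Cost of Extending a Strongly Monotone Mapping beyond the Feasible Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extra-point scheme of Huang and Zhang for strongly monotone variational inequalities has two versions: one for mappings defined on the whole space, and one for mappings defined only on the feasible set. We ask whether the second setting reduces to the first by extending the mapping. We show that extension squares the condition number $\kappa$, and we determine the worst case up to an additive constant. For $\kappa\ge3$, a mapping on an arbitrary set has an extension with condition number at most $\kappa^2+4$, while three points in the plane can force $\kappa^2$. A loss of this order occurs on every nontrivial closed convex set in dimension at least two. For saddle-point problems, preserving the saddle structure costs a further factor of four: the worst case lies between $4\kappa^2-3$ and $4\kappa^2-2$. If the mapping is given on a $\delta$-neighborhood of a convex set of diameter $D\ge\delta$, the worst case is $\Theta(\kappa\min\{\kappa,D/\delta\})$.
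\end{abstract}

\section{Introduction}

Let $\Z\subseteq\R^n$ be closed and convex, and let $F:\Z\to\R^n$. The associated variational inequality (VI) asks for a point $z^*\in\Z$ with
\[
F(z^*)^\top(z-z^*)\ge0,\quad\forall z\in\Z .
\]
For any nonempty set $S\subseteq\R^n$ and $0\le\mu\le L$, write $F\in\M_{\mu,L}(S)$ if
\begin{equation}\label{class}
(F(z)-F(z'))^\top(z-z')\ge\mu\|z-z'\|^2,\qquad \|F(z)-F(z')\|\le L\|z-z'\|
\end{equation}
for all $z,z'\in S$. Unless stated otherwise $\mu>0$, and $\kappa:=L/\mu$ is the condition number.

The VI involves $F$ only on $\Z$, but some algorithms evaluate it elsewhere. One is Malitsky's reflected gradient method \cite{Mal}. Another is the extra-point scheme of Huang and Zhang \cite{HZ}:
\begin{equation}\label{scheme}
\left\{\begin{array}{rcl}
z^{k+0.5}&=&z^k+\beta(z^k-z^{k-1})-\eta F(z^k),\\
z^{k+1}&=&P_\Z\big(z^k-\alpha F(z^{k+0.5})+\gamma(z^k-z^{k-1})-\tau(F(z^k)-F(z^{k-1}))\big),
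\end{array}\right.
\end{equation}
where $P_\Z$ is the Euclidean projection. Huang and Zhang study \eqref{scheme} for $F\in\M_{\mu,L}(\R^n)$. For $F\in\M_{\mu,L}(\Z)$ they add a second projection and give a separate analysis. One might hope instead to extend $F$ to $\R^n$ with comparable constants. The cost of doing so is
\[
\ext(F):=\inf\big\{L'/\mu' :\ F\text{ is the restriction of some }G\in\M_{\mu',L'}(\R^n),\ \mu'>0\big\}.
\]
Our question is how large $\ext(F)$ can be in terms of $\kappa$. Two kinds of domain are of particular interest.

\begin{description}
\item[Feasible sets.] The mapping of a Lagrangian is monotone for nonnegative multipliers, but its formula usually loses monotonicity when a multiplier is negative.
\item[Finite sets.] A convergence proof typically applies \eqref{class} to finitely many points. Then $\ext(F)$ measures how far the data admitted by the proof can be from those of a mapping on $\R^n$.
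\end{description}

Taken separately, each condition in \eqref{class} extends without loss. This is Kirszbraun's theorem \cite{Kir} for Lipschitz mappings, and Minty's theory \cite{Min} for set-valued monotone ones. Ryu {\it et al.}~\cite{RTBG} showed that the two conditions cannot always be preserved together. Stronger necessary conditions have since been developed by Rubbens and Hendrickx \cite{RH} and, for saddle functions, by Krivchenko {\it et al.}~\cite{KGK1,KGK2}. Drori \cite{Dro} showed that a smooth convex function on a half-plane need not extend with the same smoothness constant.

On the side of upper bounds, Kirszbraun's theorem gives $\ext(F)\le(\kappa+\sqrt{\kappa^2-1})^2\approx4\kappa^2$; see Section~\ref{sec:contr}, and also Azagra {\it et al.}~\cite[Theorem 8]{ALM2}. This is the best bound we know for general sets. On a convex set one can use Robinson's normal map \cite{Rob}, whose strong monotonicity was established by Zhao and Li \cite{ZL}. We know of no earlier lower bound that grows faster than $\kappa$.

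This paper proves the following bounds on the worst-case cost of extension.

\begin{center}
\begin{tabular}{||l||c|c||}\hline\hline
{\it Setting}&{\it Lower bound}&{\it Upper bound}\\ \hline\hline
arbitrary sets, $\kappa\ge3$&$\kappa^2$&$\kappa^2+4$\\ \hline
closed convex sets&$\kappa^2$&$\kappa^2+9/4$\\ \hline
each nontrivial closed convex set&$1+(\kappa-1)^2/2$&$\kappa^2+9/4$\\ \hline
saddle structure preserved&$4\kappa^2-3$&$4\kappa^2-2$\\ \hline
margin $\delta$, diameter $D=\rho\delta$, $\rho\ge1$&$\kappa\min\{\kappa,\rho\}/310$&$6\kappa\min\{\kappa,\rho\}$\\ \hline\hline
\end{tabular}
\end{center}

Here a set is {\it nontrivial}\/ if $n\ge2$, it has more than one point, and it is not $\R^n$. The upper bound for convex sets is a quantitative form of the normal map argument. What is new there is its optimality among all extensions, and a construction that does almost as well without convexity. In algorithmic terms, an $\mathcal O(\kappa\ln(1/\epsilon))$ guarantee transferred from $\R^n$ by extension can become $\mathcal O(\kappa^2\ln(1/\epsilon))$, which is the guarantee of the plain projection method.

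Section~\ref{sec:analysis} identifies the obstruction to extension. Section~\ref{sec:vi} treats strongly monotone mappings and draws a consequence for \eqref{scheme}. Section~\ref{sec:saddle} treats saddle-point problems. Two longer proofs are placed in the appendix.

\section{An Analysis of the Obstruction}\label{sec:analysis}

We use three classical facts. An $\ell$-Lipschitz mapping from a subset of $\R^n$ to $\R^n$ has an $\ell$-Lipschitz extension \cite{Kir}. A monotone mapping has a maximal monotone set-valued extension, and the resolvent $(I+B)^{-1}$ of a maximal monotone $B$ is nonexpansive and defined on all of $\R^n$ \cite{Min}. Finally, projections and proximal maps $P$ are firmly nonexpansive:
\begin{equation}\label{firm}
p^\top u\ge0,\quad\text{where } p=P(z)-P(z'),\ \ u=z-z'-p .
\end{equation}
In particular, $\|p\|^2+\|u\|^2\le\|z-z'\|^2$, and $I-P$ is monotone and nonexpansive.

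\subsection{Extension through a contraction}\label{sec:contr}

If $F\in\M_{\mu,L}(S)$, then $I-\frac{\mu}{L^2}F$ is Lipschitz with constant $q=\sqrt{1-\kappa^{-2}}$. Let $T$ be a Kirszbraun extension of it. Then $\frac{L^2}{\mu}(I-T)$ extends $F$, so
\[
\ext(F)\le\frac{1+q}{1-q}=\big(\kappa+\sqrt{\kappa^2-1}\big)^2\le 4\kappa^2 .
\]
The square comes from the same estimate that gives the projection method its $\kappa^2$ complexity. Extra points remove the square from the complexity. We shall see that it cannot be removed from the extension.

\subsection{Extrapolation versus optimism}

For a mapping $G$ and three points $z,z\pm h$ with $h\ne0$, put
\begin{equation}\label{ec}
e:=\frac{G(z+h)+G(z-h)}2-G(z),\qquad c:=\frac{(G(z+h)-G(z-h))^\top h}{2\|h\|^2}.
\end{equation}
With $z=z^k$ and $h=z^k-z^{k-1}$, the vector $2e$ is the difference between the extrapolated direction $G(2z^k-z^{k-1})$ and the optimistic direction $2G(z^k)-G(z^{k-1})$. As noted in \cite{HZ}, these agree for linear mappings. On the whole space their difference is controlled by $c$.

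\begin{lemma}\label{lem:three}
If $G:\R^n\to\R^n$ is monotone, then
\begin{equation}\label{avg}
\big(G(z+v)-G(z)-e\big)^\top v+c\|h\|^2\ge0,\quad\forall v\in\R^n .
\end{equation}
If $G\in\M_{\mu',L'}(\R^n)$ with $\mu'>0$, then $c\ge\mu'$ and
\begin{equation}\label{three}
\|e\|^2\le4(L'-\mu')(c-\mu')\|h\|^2,\qquad \frac{L'}{\mu'}\ge1+\frac{\|e\|^2}{c^2\|h\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Averaging the two inequalities $(G(z+v)-G(z\pm h))^\top(v\mp h)\ge0$ gives \eqref{avg}. Apply \eqref{avg} to $G-\mu'I$, which has the same $e$ and has $c-\mu'\ge0$ in place of $c$. This yields
\[
e^\top v\le(L'-\mu')\|v\|^2+(c-\mu')\|h\|^2,\quad\forall v .
\]
Taking $v$ to be a multiple of $e$ and computing the discriminant gives the first inequality in \eqref{three}. The second follows from $4\mu'(c-\mu')\le c^2$.
\end{proof}

This is a three-point form of an estimate known from the theory of enlargements of monotone operators; see Monteiro and Svaiter \cite{MS}. Its proof uses a fourth point $z+v$. When that point is infeasible, a mapping on $\Z$ may violate \eqref{three} with its own constants, but every extension must satisfy it.

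\subsection{Two Lagrangian examples}\label{sec:ex}

For a function $f(x,y)$ write $F_f:=(\nabla_xf,-\nabla_yf)$. Both examples are smoothed versions of $s|t|$, where $s\ge0$ plays the role of a multiplier.

\paragraph{The half-plane.} For $s\ge0$ let
\[
\Phi(t,s):=\begin{cases}t^2/\sqrt2,&|t|\le s/\sqrt2,\\ s|t|-s^2/(2\sqrt2),&|t|\ge s/\sqrt2.\end{cases}
\]
This function is continuously differentiable, and
\[
F_\Phi(t,s)=\begin{cases}(\sqrt2\,t,\ 0),&|t|\le s/\sqrt2,\\ (s\operatorname{sign}t,\ s/\sqrt2-|t|),&|t|\ge s/\sqrt2.\end{cases}
\]
The mapping $F_\Phi$ is continuous, positively homogeneous and piecewise linear, with Jacobians
\[
\begin{pmatrix}\sqrt2&0\\0&0\end{pmatrix},\qquad \begin{pmatrix}0&\pm1\\ \mp1&1/\sqrt2\end{pmatrix}.
\]
All have positive semidefinite symmetric parts, and the last two have singular values $\sqrt2$ and $1/\sqrt2$. Integrating along segments gives $F_\Phi\in\M_{0,\sqrt2}(\R\times\R_+)$.

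\paragraph{A thin rectangle.} For $\omega>0$, define on $[-1,1]\times[0,\omega]$
\[
f_\omega(t,s):=\frac\mu2(t^2-s^2)+\nu_\omega\, s\,\psi(t),\qquad \psi(t):=\sqrt{t^2+\omega}-\sqrt\omega ,
\]
where $\nu_\omega\ge0$ solves $\sqrt{\mu^2+\nu_\omega^2}+\nu_\omega\sqrt\omega=L$. The Jacobian of $F_{f_\omega}$ is
\[
\begin{pmatrix}\mu&\nu_\omega\psi'\\-\nu_\omega\psi'&\mu\end{pmatrix}+\begin{pmatrix}\nu_\omega s\psi''&0\\0&0\end{pmatrix}.
\]
Since $|\psi'|\le1$ and $0\le s\psi''\le\sqrt\omega$, this mapping belongs to $\M_{\mu,L}$ on the rectangle. At $z=0$ and $h=(1,0)$ we have
\begin{equation}\label{rect}
c=\mu,\qquad \|e\|=\nu_\omega\psi(1)\longrightarrow\sqrt{L^2-\mu^2}\quad\text{as }\omega\to0 .
\end{equation}

\section{Extensions for Strongly Monotone VI}\label{sec:vi}

\subsection{A normal map for arbitrary sets}

The normal map of a mapping $H$ on a closed convex set $\Z$ is $H(P_\Z(z))+m(z-P_\Z(z))$. A general set has no nonexpansive projection, so a substitute is needed. We extend $H$ twice, once as a monotone operator and once as a Lipschitz mapping. The difference of the two extensions takes the place of the normal cone.

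\begin{lemma}\label{lem:normal}
Let $H\in\M_{\varepsilon,\ell}(S)$ with $\varepsilon>0$, and put $m:=\ell^2/(4\varepsilon)$.
\begin{enumerate}
\item[(a)] If $m>\ell$, then $H$ has a monotone extension to $\R^n$ with Lipschitz constant $m/\sqrt{1-\ell^2/m^2}$.
\item[(b)] If $S$ is closed and convex, then $H$ has a monotone extension to $\R^n$ with Lipschitz constant $\sqrt{m^2+\ell^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K$ be an $\ell$-Lipschitz extension of $H$. Let $B$ be the sum of $\varepsilon I$ and a maximal monotone extension of $H-\varepsilon I$. For each $z\in\R^n$ the map
\[
w\mapsto(I+B/m)^{-1}\big(z+K(w)/m\big)
\]
is a contraction, because $\ell<m$. Denote its fixed point by $\Pi(z)$, and define
\[
N(z):=K(\Pi(z))+m\,(z-\Pi(z)).
\]
The fixed-point equation says that $N(z)\in B(\Pi(z))$. If $z\in S$, then $K(z)=H(z)\in B(z)$, so $\Pi(z)=z$ and $N(z)=H(z)$.

For two points $z,z'$ put
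\[
d=z-z',\quad p=\Pi(z)-\Pi(z'),\quad q=K(\Pi(z))-K(\Pi(z')),\quad g=N(z)-N(z').
\]
By the definition of $N$ and the properties of $B$ and $K$,
\begin{equation}\label{rel}
md=mp+g-q,\qquad g^\top p\ge\varepsilon\|p\|^2,\qquad \|q\|\le\ell\|p\| .
\end{equation}
Hence $N$ is monotone:
\[
m\,g^\top d=m\,g^\top p+\|g\|^2-g^\top q\ge m\varepsilon\|p\|^2-\tfrac14\|q\|^2\ge0 .
\]
Since $g^\top p\ge0$, we also have
\[
m\|d\|\ge\|mp+g\|-\|q\|\ge\sqrt{m^2\|p\|^2+\|g\|^2}-\ell\|p\|\ge\sqrt{1-\ell^2/m^2}\;\|g\| .
\]
The last step is the Cauchy--Schwarz inequality for $(m\|p\|,\|g\|)$ and the unit vector $(\ell/m,\sqrt{1-\ell^2/m^2})$.

(b) Define $N$ by the same formula with $\Pi=P_S$ and $K=H$. With $u=d-p$ we have $g=q+mu$, so \eqref{rel} follows from \eqref{firm}. Thus $N$ is monotone. Moreover, $\|g\|\le\ell\|p\|+m\|u\|\le\sqrt{\ell^2+m^2}\,\|d\|$.
\end{proof}

The lemma uses up all the strong monotonicity of $H$. We therefore set half of the modulus of $F$ aside before applying it.

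\begin{theorem}\label{th:upper}
Let $S\subseteq\R^n$ be any nonempty set and let $F\in\M_{\mu,L}(S)$. If $\kappa\ge3$, then
\[
\ext(F)\le\kappa^2+4 .
\]
If $S$ is closed and convex, then $\ext(F)\le\kappa^2+9/4$ for every $\kappa\ge1$.
\end{theorem}

\begin{proof}
Put $H=F-\frac\mu2I$ and $\lambda=\kappa^2-\frac34$. Expanding $\|H(z)-H(z')\|^2$ and using \eqref{class} shows that $H\in\M_{\mu/2,\ell}(S)$ with $\ell^2=\lambda\mu^2$. In Lemma~\ref{lem:normal} we then have $m=\lambda\mu/2$ and $\ell^2/m^2=4/\lambda$. If $N$ is the extension given there, then $N+\frac\mu2I$ is a $\frac\mu2$-strongly monotone extension of $F$.

For $\kappa\ge3$ we have $\lambda>8$, and part (a) gives
\[
\ext(F)\le1+\frac{\lambda}{\sqrt{1-4/\lambda}}\le1+\lambda+\frac{15}4=\kappa^2+4 .
\]
The second inequality holds because
\[
\big(\lambda+\tfrac{15}4\big)^2(\lambda-4)-\lambda^3=\tfrac72\lambda^2-\tfrac{255}{16}\lambda-\tfrac{225}4>0\quad\text{for }\lambda\ge8 .
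\]
For closed convex $S$, part (b) gives $\ext(F)\le1+\sqrt{\lambda^2+4\lambda}\le\lambda+3=\kappa^2+9/4$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{th:lower}
Let $0<\mu\le L$.
\begin{enumerate}
\item[(a)] There are a three-point set $S\subset\R^2$ and $F\in\M_{\mu,L}(S)$ with $\ext(F)\ge\kappa^2$. Such an $F$ also exists on every nontrivial closed convex set with empty interior.
\item[(b)] On the rectangles of Section~\ref{sec:ex}, $\liminf_{\omega\to0}\ext(F_{f_\omega})\ge\kappa^2$.
\item[(c)] On every nontrivial closed convex set $\Z$ there is $F\in\M_{\mu,L}(\Z)$ with
\[
\ext(F)\ge1+\tfrac12(\kappa-1)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $a,b$ be orthonormal, and let $S\subseteq b^\perp$ contain $0$ and $\pm ra$ for some $r>0$. After a translation, this covers both kinds of set. Define
\[
F(z)=\mu z+\sqrt{L^2-\mu^2}\;|a^\top z|\,b .
\]
The increments of the two terms are orthogonal on $S$, so $F\in\M_{\mu,L}(S)$. At $z=0$ and $h=ra$ we have $c=\mu$ and $\|e\|^2=(L^2-\mu^2)\|h\|^2$. By \eqref{three}, every extension has $L'/\mu'\ge\kappa^2$.

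(b) Combine \eqref{three} and \eqref{rect}.

(c) By (a) we may assume that $\Z$ has an interior point. Since $\Z\ne\R^n$, the largest ball in $\Z$ centered at that point touches the boundary of $\Z$. Translate a touching point to the origin, and let $b$ be the inward unit normal of the ball there. A hyperplane supporting $\Z$ at the origin also supports the ball, so $b^\top z\ge0$ on $\Z$.

Choose a unit vector $a\perp b$, let $U$ be the matrix with columns $a,b$, and put
\[
F(z)=\mu z+\nu\,UF_\Phi(U^\top z),\qquad \nu=(L-\mu)/\sqrt2 .
\]
Then $F\in\M_{\mu,L}(\Z)$. Fix $s\in(0,1)$. For small $r>0$, the points $rsb$ and $rsb\pm ra$ lie in the ball. At $z=rsb$ and $h=ra$,
\[
c=\mu+\nu s,\qquad \|e\|=\nu(1-s/\sqrt2)\,\|h\| .
\]
Apply \eqref{three} and let $s\to0$. This gives $\ext(F)\ge1+\nu^2/\mu^2$, as claimed.
\end{proof}

Thus, for $\kappa\ge3$, three points in the plane come within an additive $4$ of the worst case over all sets and all dimensions. Part (c) shows that the quadratic loss also occurs on balls, boxes and orthants.

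\subsection{The extra-point scheme with an extended mapping}

A large condition number spoils the usual guarantees, but one might still hope that \eqref{scheme} behaves well with step sizes of order $1/L$. The next result shows that a single step can multiply the error by a factor of order $\kappa$, whichever monotone extension is used.

\begin{proposition}\label{prop:scheme}
Let $\Z=\R\times\R_+$, $L>\mu$ and $\nu=(L-\mu)/4$. There is $F\in\M_{\mu,L}(\Z)$ with $z^*=0$ and $F(z^*)=0$ that has the following property. Run \eqref{scheme} from $z^{-1}=z^0=(1,0)$ with $\alpha,\eta>0$, using any monotone extension $G:\R^2\to\R^2$ of $F$. Then
\[
\|z^1-z^*\|\ge\alpha\nu\Big(\frac{\eta\nu^2}{4\mu}-2\Big)\|z^0-z^*\| .
\]
\end{proposition}

\begin{proof}
Take $F(t,s)=\mu(t,s)+\nu F_\Phi(t,s)+2\nu(-s,t)$. It is $\mu$-strongly monotone, and its Lipschitz constant is at most $\mu+(2+\sqrt2)\nu\le L$. On the boundary, $F(t,0)=(\mu t,\,2\nu t-\nu|t|)$. Hence $z^{0.5}=(t_0,-\eta\nu)$ with $t_0=1-\eta\mu\le1$.

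Apply \eqref{avg} with $z=(t_0,0)$, $h=(r,0)$, $r>0$, and $v=(0,-\eta\nu)$. Here $c=\mu$, and the second coordinate of $G(z)+e$ is at most $2\nu-\nu r$. So the second coordinate of $G(z^{0.5})$ satisfies
\[
G_2(z^{0.5})\le2\nu-\nu r+\frac{\mu r^2}{\eta\nu}.
\]
For $r=\eta\nu^2/(2\mu)$ the right side is $2\nu-\eta\nu^3/(4\mu)$. The second coordinate of $z^1$ is at least $-\alpha G_2(z^{0.5})$, which proves the claim.
\end{proof}

For the choice $\alpha=\eta=1/(4L)$ in \cite{HZ}, the factor is $\Omega(\kappa)$ as $\kappa\to\infty$.

We chose $F(z^*)=0$ to separate this effect from another one. If $F(z^*)\ne0$ and $\eta>0$, then $z^*$ need not be a fixed point of \eqref{scheme}. For $F(t,s)=(t+s,\,s-t+1)$ on the same half-plane, one step from $z^{-1}=z^0=z^*=0$ has first coordinate $\alpha\eta$. Theorem~3.3 of \cite{HZ} therefore needs an additional hypothesis, such as $F(z^*)=0$. None of our proofs uses that theorem.

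\subsection{Mappings with a margin}

In many models $F$ satisfies \eqref{class} somewhat beyond $\Z$. Write $\Z_\delta:=\{z:\dist(z,\Z)\le\delta\}$. We now assume \eqref{class} on $\Z_\delta$, and require the extension to agree with $F$ only on $\Z$.

\begin{theorem}\label{th:margin}
Let $\rho\ge1$ and $\delta>0$, and let $\Z$ be a compact convex set of diameter at most $\rho\delta$. Every $F\in\M_{\mu,L}(\Z_\delta)$ satisfies
\[
\ext(F|_\Z)\le6\kappa\min\{\kappa,\rho\}.
\]
Conversely, for all $\kappa,\rho\ge1$ there are such $\Z\subset\R^2$, $\delta$ and $F$ with $\ext(F|_\Z)\ge\frac1{310}\kappa\min\{\kappa,\rho\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

A margin comparable to the diameter thus preserves the order of the condition number. A margin smaller than the diameter divided by $\kappa$ does not improve the worst-case order.

\section{Extensions for Saddle-Point Problems}\label{sec:saddle}

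\subsection{Background and preparations}

Consider $\min_{x\in\X}\max_{y\in\Y}f(x,y)$, where $\X\subseteq\R^{n_1}$ and $\Y\subseteq\R^{n_2}$ are closed convex sets with nonempty interiors. Assume that $f$ is continuously differentiable and $F_f\in\M_{\mu,L}(\X\times\Y)$. Then $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

Theorem~\ref{th:upper} extends $F_f$, but the result need not come from a function. We therefore define $\ext_{\rm s}(f)$ as the infimum of $L'/\mu'$ over all differentiable extensions $\hat f$ of $f$ with $F_{\hat f}\in\M_{\mu',L'}(\R^{n_1+n_2})$ and $\mu'>0$. Since the interiors are nonempty, $\nabla\hat f=\nabla f$ on $\X\times\Y$.

We shall use the following result of Azagra, Le Gruyer and Mudarra. For finite sets it is the interpolation theorem of Taylor {\it et al.}~\cite{THG}.

\begin{theorem}[{\cite[Theorem 2.4]{ALM1}}]\label{th:alm}
Let $S\subseteq\R^n$ and $C>0$. Suppose that $\varphi:S\to\R$ and $g:S\to\R^n$ satisfy
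\begin{equation}\label{cw}
\varphi(z')-\varphi(z)-g(z)^\top(z'-z)\ge\frac1{2C}\|g(z')-g(z)\|^2,\quad\forall z,z'\in S .
\end{equation}
Then some convex function $\hat\varphi$ on $\R^n$ with $C$-Lipschitz gradient satisfies $\hat\varphi=\varphi$ and $\nabla\hat\varphi=g$ on $S$.
\end{theorem}

\subsection{The additional factor of four}

When function values are available, the constant $4$ in the first inequality of \eqref{three} can be replaced by $1$.

\begin{lemma}\label{lem:sthree}
Let $F_f\in\M_{\mu',L'}(\R^{n_1+n_2})$ with $\mu'>0$. For $0\ne h\in\R^{n_1}$ put
\begin{align*}
e&:=\tfrac12\big(\nabla_yf(x+h,y)+\nabla_yf(x-h,y)\big)-\nabla_yf(x,y),\\
c&:=\big(f(x+h,y)+f(x-h,y)-2f(x,y)\big)/\|h\|^2 .
\end{align*}
Then
\[
\|e\|^2\le(L'-\mu')(c-\mu')\|h\|^2,\qquad \frac{L'}{\mu'}\ge1+\frac{4\|e\|^2}{c^2\|h\|^2}.
\]
\end{lemma}

\begin{proof}
For every $v\in\R^{n_2}$,
\begin{align*}
\mu'\|h\|^2&\le f(x+h,y+v)+f(x-h,y+v)-2f(x,y+v)\\
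&\le c\|h\|^2+2e^\top v+(L'-\mu')\|v\|^2 .
\end{align*}
The first inequality is strong convexity in $x$. The second uses strong concavity in $y$ for the first two terms, and the Lipschitz bound on $\nabla_yf$ for the third. The discriminant gives the first claim, and $4\mu'(c-\mu')\le c^2$ gives the second.
\end{proof}

For the upper bound we add an indefinite quadratic that makes $f$ jointly convex. This adapts the reduction in \cite[Section 3]{ALM1}, where a multiple of $\|z\|^2$ is added.

\begin{lemma}\label{lem:shift}
Let $F_f\in\M_{\mu,L}(\X\times\Y)$, $\mu'=\mu/2$ and $L'=2L^2/\mu-\mu$. Then
\[
\varphi(x,y):=f(x,y)-\frac{\mu'}2\|x\|^2+\frac{L'}2\|y\|^2
\]
and $g:=\nabla\varphi$ satisfy \eqref{cw} on $\X\times\Y$ with $C=L'-\mu'$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:shift}.
\end{proof}

\begin{theorem}\label{th:saddle}
Every $f$ with $F_f\in\M_{\mu,L}(\X\times\Y)$ satisfies
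\[
\ext_{\rm s}(f)\le4\kappa^2-2,
\]
whereas $\liminf_{\omega\to0}\ext_{\rm s}(f_\omega)\ge4\kappa^2-3$. Moreover, whenever $\X\times\Y\ne\R^{n_1+n_2}$, some such $f$ on $\X\times\Y$ has $\ext_{\rm s}(f)\ge1+2(\kappa-1)^2$.
\end{theorem}

\begin{proof}
Take $\hat\varphi$ from Lemma~\ref{lem:shift} and Theorem~\ref{th:alm}, and put $\hat f=\hat\varphi+\frac{\mu'}2\|x\|^2-\frac{L'}2\|y\|^2$. This extends $f$. Both $\hat\varphi$ and $\frac C2\|z\|^2-\hat\varphi$ are convex. That is,
\[
\hat f-\frac{\mu'}2\|x\|^2+\frac{L'}2\|y\|^2\qquad\text{and}\qquad\frac{L'}2\|x\|^2-\frac{\mu'}2\|y\|^2-\hat f
\]
are convex. Hence $\hat f$ is $\mu'$-strongly convex in $x$ and $\mu'$-strongly concave in $y$, so $F_{\hat f}$ is $\mu'$-strongly monotone. The functions $\frac{L'}2\|z\|^2\pm\hat f$ are also convex, so $\nabla\hat f$ is $L'$-Lipschitz. Finally, $L'/\mu'=4\kappa^2-2$.

For $f_\omega$, apply Lemma~\ref{lem:sthree} to any extension at $x=y=0$ and $h=1$. The values of $c$ and $\|e\|$ are again those in \eqref{rect}, so the bound tends to $1+4(\kappa^2-1)$.

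For the last claim we may assume by symmetry that $\Y\ne\R^{n_2}$. After translations, $0$ is interior to $\X$, $0\in\Y$, and $b^\top y\ge0$ on $\Y$ for some unit vector $b$. For a unit vector $a\in\R^{n_1}$ and $\nu=(L-\mu)/\sqrt2$, let
\[
f(x,y)=\frac\mu2\big(\|x\|^2-\|y\|^2\big)+\nu\,\Phi(a^\top x,b^\top y).
\]
Then $F_f\in\M_{\mu,L}(\X\times\Y)$. At $x=0$, $y=0$ and $h=ra$ with small $r>0$, we have $c=\mu$ and $\|e\|=\nu\|h\|$. Lemma~\ref{lem:sthree} gives $\ext_{\rm s}(f)\ge1+4\nu^2/\mu^2=1+2(\kappa-1)^2$.
\end{proof}

The factor of four is visible on a single instance. For small $\omega$, the mapping of $f_\omega$ extends with condition number at most $\kappa^2+9/4$, while every extension that comes from a saddle function has condition number at least $4\kappa^2-4$.

\section{Conclusion}

The two settings of \cite{HZ} have the same optimal order of iteration complexity, but extension does not reduce one to the other at comparable condition number. Its worst-case cost is $\kappa^2+\mathcal O(1)$ for mappings and $4\kappa^2+\mathcal O(1)$ for saddle functions. Some constants remain open. For a fixed convex set with interior, such as a ball or a half-space, our bounds place the coefficient of $\kappa^2$ between $1/2$ and $1$, and we have not determined it. We also do not know the exact additive terms in Theorems~\ref{th:upper} and~\ref{th:saddle}.

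\appendix
\section{Remaining Proofs}

\subsection{Proof of Theorem \ref{th:margin}}\label{app:margin}

\paragraph{Upper bound.} Theorem~\ref{th:upper} gives $\ext(F|_\Z)\le\kappa^2+9/4\le6\kappa^2$. It remains to construct an extension in $\M_{\mu,6\rho L}(\R^n)$. We use a normal map for $\Z_\delta$ whose parameter may be too small for monotonicity. We repair it with a term that vanishes on $\Z$ and is strongly monotone outside $\Z_\delta$.

Put $D=\rho\delta$, $\theta=1/(9\rho^2)$ and $m=2\rho L$. Fix $z_0\in\Z$ and define
\[
Q(z):=\tfrac12\dist(z,\Z)^2+\tfrac\theta2\big(\|z-z_0\|^2-D^2\big),\qquad Q_+:=\max\{Q,0\}.
\]
Let $R:=I-\prox_{Q_+}$, where $\prox_{Q_+}(z)$ minimizes $Q_+(w)+\frac12\|w-z\|^2$ over $w$. By \eqref{firm}, $R$ is monotone and nonexpansive. It vanishes on $\Z$, because $Q_+=0$ there.

We claim that
\begin{equation}\label{outside}
(R(z)-R(z'))^\top(z-z')\ge\frac{\|z-z'\|^2}{10\rho^2}\quad\text{if }\dist(z,\Z),\,\dist(z',\Z)\ge\delta .
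\end{equation}
Suppose $\dist(z,\Z)\ge\delta$, and let $w=\prox_Q(z)$ and $r=\dist(w,\Z)$. Then $\|z-w\|=\|\nabla Q(w)\|\le r+\theta(r+D)$, so
\[
\delta\le\dist(z,\Z)\le(2+\theta)r+\theta D\le\tfrac{19}9r+\tfrac19\delta .
\]
Thus $r\ge8\delta/19>\delta/3=\sqrt\theta D$, which gives $Q(w)>0$. Hence $Q_+=Q$ near $w$, and by convexity $\prox_{Q_+}(z)=\prox_Q(z)$. Since $Q$ is $\theta$-strongly convex, $\prox_Q$ is $\frac1{1+\theta}$-Lipschitz. Now \eqref{outside} follows from $\frac\theta{1+\theta}\ge\frac1{10\rho^2}$.

Let $P=P_{\Z_\delta}$ and $H=F-\mu I\in\M_{0,L}(\Z_\delta)$. Define
\[
N(z):=H(P(z))+m(z-P(z)),\qquad G:=\mu I+N+mR .
\]
Then $G=F$ on $\Z$, and $G$ has Lipschitz constant at most $\mu+L+2m\le6\rho L$. With $p,u$ as in \eqref{firm} and $q=H(P(z))-H(P(z'))$, we have
\begin{equation}\label{defect}
\begin{aligned}
(N(z)-N(z'))^\top(z-z')&=(q+mu)^\top(p+u)\\
&\ge m\|u\|^2-L\|p\|\|u\|\ge-\frac{L^2}{4m}\|z-z'\|^2 .
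\end{aligned}
\end{equation}

We check $\mu$-strong monotonicity of $G$ on two kinds of pairs. If both points lie in $\Z_\delta$, it holds because $N=H$ there and $R$ is monotone. If both are at distance at least $\delta$ from $\Z$, it follows from \eqref{outside} and \eqref{defect}, because
\[
\frac m{10\rho^2}=\frac L{5\rho}\ge\frac L{8\rho}=\frac{L^2}{4m}.
\]
Since $\Z_\delta$ is convex, any segment from $z'$ to $z'+d$ can be cut at points $z_i=z'+t_id$ into at most three pieces whose endpoints form pairs of these kinds. Each piece gives
\[
(G(z_{i+1})-G(z_i))^\top d\ge\mu(t_{i+1}-t_i)\|d\|^2 .
\]
Summing proves that $G\in\M_{\mu,6\rho L}(\R^n)$.

\paragraph{Lower bound.} Let $\Z$ be the triangle with vertices $(\pm1,0)$ and $(0,1)$. Its diameter is $2$, so we take $\delta=2/\rho$. If $\min\{\kappa,\rho\}<3$, the linear mapping $F(t,s)=(\mu t,Ls)$ suffices, since $\ext(F|_\Z)=\kappa$.

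Otherwise $\kappa\ge3$ and $\delta\le2/3$. Put $\nu=(L-\mu)/\sqrt2$ and
\[
F(t,s)=\mu(t,s)+\nu F_\Phi(t,s+\delta).
\]
Since $s\ge-\delta$ on $\Z_\delta$, we have $F\in\M_{\mu,L}(\Z_\delta)$. Let $G\in\M_{\mu',L'}(\R^2)$ agree with $F$ on $\Z$. The identity $F(0,1)-F(0,0)=\mu(0,1)$ forces $\mu'\le\mu$. At $z=0$ and $h=(1,0)$,
\[
c=\mu+\nu\delta\le\mu+\frac{\sqrt2L}\rho,\qquad \|e\|^2=\nu^2\Big(1-\frac\delta{\sqrt2}\Big)^2\ge\frac{\nu^2}4\ge\frac{L^2}{32}.
\]
By \eqref{three}, $\|e\|^2\le4L'c$. Therefore
\[
\frac{L'}{\mu'}\ge\frac{\|e\|^2}{4\mu c}\ge\frac{\kappa}{128\,(1/\kappa+\sqrt2/\rho)}\ge\frac{\kappa\min\{\kappa,\rho\}}{310}.
\]

\subsection{Proof of Lemma \ref{lem:shift}}\label{app:shift}

Let $z=(x,y)$ and $z'=(x',y')$ lie in $\X\times\Y$. Write $d=(d_x,d_y)=z'-z$ and $(q_x,q_y)=\nabla f(z')-\nabla f(z)$. The point $(x',y)$ is feasible, so strong convexity and strong concavity give
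\[
f(z)+\nabla_xf(z)^\top d_x+\frac\mu2\|d_x\|^2\le f(x',y)\le f(z')-\nabla_yf(z')^\top d_y-\frac\mu2\|d_y\|^2 .
\]
Hence $f(z')-f(z)-\nabla f(z)^\top d\ge q_y^\top d_y+\frac\mu2\|d\|^2$. Let $\Delta$ denote the left side of \eqref{cw}. Then
\[
\Delta\ge q_y^\top d_y+\frac\mu2\|d\|^2-\frac{\mu'}2\|d_x\|^2+\frac{L'}2\|d_y\|^2 ,
\]
while $g(z')-g(z)=(q_x-\mu'd_x,\ q_y+L'd_y)$. Expanding with $C=L'-\mu'>0$, we obtain
\begin{align*}
2C\Delta-\|g(z')-g(z)\|^2
&\ge2\mu'\big(q_x^\top d_x-q_y^\top d_y\big)-\|q_x\|^2-\|q_y\|^2+(C\mu-L'\mu')\|d\|^2\\
&\ge\big(2\mu'\mu-L^2+C\mu-L'\mu'\big)\|d\|^2 ,
\end{align*}
where the second step uses $F_f\in\M_{\mu,L}(\X\times\Y)$. For $\mu'=\mu/2$ the last coefficient equals $\frac12\mu^2-L^2+\frac12L'\mu$, which is zero by the choice of $L'$. This proves \eqref{cw}.

\end{document}
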